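# Conic classification with an unknown apex: improper learning in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that points of $\mathbb R^n$ with $L$-bit integer coordinates are labelled by membership in a solid revolution cone

$$\{x\in\mathbb R^n:\ s\|x-z\|\le y^T(x-z)\}$$

whose apex $z$, axis $y$ and aperture coefficient $s$ are all unknown. Fitting these parameters is a nonconvex problem. We prove that the labels can nevertheless be learned in polynomial time, with no assumption on the margin or on the distribution of the points. First, a deterministic polynomial-time procedure predicts the labels of any sequence of points with a number of mistakes polynomial in $n$ and $L$. Second, if examples are drawn independently and each label is flipped with probability at most a known $\eta<1/2$, then error $\eta+\varepsilon$ is attained in polynomial time, with a sample size independent of $L$. The classifiers obtained are not themselves cones. We also show that no fixed smooth map into a finite dimensional space reduces conic separation to affine separation.

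*Mathematics Subject Classification:* 68Q32, 90C25, 90C26.

*Key words:* Conic separation, revolution cone, classification, mistake bound, Massart noise, radial isotropy.

## 1 Introduction

A hypersurface that separates two finite sets $\mathcal A,\mathcal B\subseteq\mathbb R^n$ is usually wanted for classifying points that have not yet been observed. For hyperplanes this task is well understood. Polynomial-time methods exist for arbitrary sequences of points [14] and for random points with noisy labels [5, 6], however close the points come to the hyperplane. Spheres and general quadrics inherit these methods, because they become hyperplanes when the quadratic monomials are taken as new coordinates [15].

Astorino, Gaudioso and Seeger [2, 3] proposed to classify with the revolution cones

$$A(z,y,s)=\{x\in\mathbb R^n:\ s\|x-z\|\le y^T(x-z)\},\qquad \|y\|=1,\quad 0\le s\le 1. \tag{1}$$

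Such a cone is a *strict separator* of $(\mathcal A,\mathcal B)$ if its defining inequality is strict on $\mathcal A$ and fails on $\mathcal B$. When the apex is known, as in [2], the inequality is linear in $(y,s)$. When the apex is free, as in [3], one faces nonconvex nonsmooth programs. The question studied here is whether a classifier with a global guarantee can still be trained efficiently.

We work on the grid

$$X=\{x\in\mathbb Z^n:\ \|x\|_\infty\le 2^L\},\qquad n\ge2,\quad L\ge 1.$$

An integer $d\ge1$ is fixed throughout, and all polynomial bounds may depend on it.

**Definition 1.1.** *A* conic rule *is a function $\sigma:X\to\{-1,1\}$ such that*

$$\sigma(x)=1\iff s\|x-z\|\le P(x)$$

*for some $z\in\mathbb R^n$, some $s\ge0$, and some real polynomial $P$ of degree at most $d$.*

The case $d=1$ contains all the cones (1). It also contains the convex region bounded by one sheet of a two-sheeted hyperboloid of revolution. The parameters are arbitrary real numbers. Our main results are as follows.

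- A deterministic polynomial-time procedure predicts any conic rule along any sequence in $X$ with at most $\mathrm{poly}(n,L)$ mistakes (Theorem 3.1). Hence two subsets of $X$ with a strict separator can be separated efficiently by a classifier determined by $\mathrm{poly}(n,L)$ data points (Corollary 3.2).
- Under any distribution on $X$, if each label is flipped with probability at most a known $\eta<1/2$, a classifier with error at most $\eta+\varepsilon$ can be computed with high probability in polynomial time. The sample size does not depend on $L$ (Theorem 5.1).

Up to the degrees of the polynomials, these are the guarantees of [14] and [6] for hyperplanes. Both algorithms are *improper*: they return an efficiently computable classifier rather than a cone, and they do not decide whether a separating cone exists. The degrees are large and have not been optimized.

The closest earlier work concerns intersections of two halfspaces. Indeed, (1) is such an intersection in the space of monomials of degree at most two. Squaring the inequality in (1) creates a second, opposite nappe, which must somehow be discarded. Baum [4] overcame the analogous difficulty for two homogeneous halfspaces by assuming that the distribution is symmetric about the origin. For arbitrary distributions in dimension $k$, and without noise, Alman, Patel and Servedio [1] recently obtained running time $2^{\tilde O(\sqrt k)}$. Lu [13] improved this to $2^{O(\sqrt k)}$. Since $k$ is of order $n^2$ here, these theorems give bounds exponential in $n$. We know of no earlier polynomial-time, distribution-free and margin-free algorithm for cones with unknown apex, even without noise.

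Our approach combines two imperfect linearizations. The function $P(x)-s\|x-z\|$ is linear in an infinite dimensional feature space, which is useful only away from the separating surface. The squared inequality is linear in finitely many features and needs no margin, but it is wrong on the opposite nappe. At the scale of the distance to the apex, the first function is large wherever the second description is wrong. The work consists in exploiting this when neither that scale nor the size of $P$ is known.

## 2 Linearizations of a conic rule

We first check that the usual reduction to affine separation is unavailable for feature maps that are fixed in advance and smooth on some open set. The parity argument at the end of the proof is in the spirit of Minsky and Papert [17].

**Proposition 2.1.** *Let $\mathcal V$ be a finite dimensional space of real functions on $\mathbb R^n$, all of class $C^\infty$ on a common nonempty open set. Then there is a pair of finite sets $(\mathcal A,\mathcal B)$ with a strict separator such that no $F\in\mathcal V$ is positive on $\mathcal A$ and negative on $\mathcal B$.*

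*Proof.* Within the given open set, choose an open ball $O$ for which the space of restrictions to $O$ has least dimension, and replace $\mathcal V$ by this space. A nonzero member of $\mathcal V$ then cannot vanish on a nonempty open subset of $O$.

For $x\in O$, consider the span of all the functionals $F\mapsto\partial^\alpha F(x)$. Let $z$ maximize its dimension, and choose finitely many multi-indices that give a basis at $z$. They give a basis at all nearby points. So every derivative of $F$, including $F$ itself, is locally a combination of the chosen derivatives with smooth coefficients. Along each ray from $z$, the chosen derivatives therefore solve a homogeneous linear differential system. If they vanish at $z$, then $F$ vanishes near $z$. Thus every nonzero $F\in\mathcal V$ has a nonzero Taylor series at $z$.

Fix a unit vector $y$ and let $s=1/2$. Suppose that the proposition fails. By compactness of the unit sphere of $\mathcal V$, some nonzero $F\in\mathcal V$ is nonnegative at all points of $O$ interior to $A(z,y,s)$ and nonpositive at all points of $O$ outside it. The lowest nonzero homogeneous Taylor term $H$ of $F$ at $z$ satisfies

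$$H(u)\ge0\ \text{ if } y^Tu>s\|u\|,\qquad H(u)\le0\ \text{ if } y^Tu<s\|u\|.$$

If $H$ is even, it vanishes where $y^Tu>s\|u\|$. If it is odd, it vanishes where $|y^Tu|<s\|u\|$. Both sets are open and nonempty, so $H=0$, a contradiction. □

Let $\varphi(x)\in\mathbb Z^m$ and $\chi(x)\in\mathbb Z^D$ list the monomials of degree at most $d$ and at most $2d$, respectively. Thus

$$m=\binom{n+d}{d},\qquad D=\binom{n+2d}{2d}.$$

We set $\operatorname{sign}(0)=1$. Every conic rule has a representation

$$\sigma=\operatorname{sign}(P-r),\qquad r(x)=\|x-z\|,\qquad Q:=P^2-r^2\ne0\ \text{ at every point of }X. \tag{2}$$

Indeed, $X$ is finite, so adding a small positive constant to $P$ makes all the inequalities strict. One may then make $s$ positive, divide by it, and perturb the constant term again. Note that $Q$ is a polynomial of degree at most $2d$.

The next lemma linearizes $r$ relative to a centre $c$ and a scale $R$. It rests on Schoenberg's theorem [19]: there is a map $\beta$ from $\mathbb R^n$ into a Hilbert space with

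$$\|\beta(x)-\beta(x')\|^2=\|x-x'\|\qquad\text{for all }x,x'.$$

This embedding is also used in [10], in VC dimension bounds for classes with a margin.

**Lemma 2.2.** *Let $c\in\mathbb R^n$, $R>0$, and $\rho(x)=2\max\{R,\|x-c\|\}$. There is a map $\kappa$ from $\mathbb R^n$ into the unit ball of a Hilbert space such that*

$$\langle\kappa(x),\kappa(x')\rangle=\frac{\|x-c\|\,\|x'-c\|+R^2+\frac R2\big(\|x-c\|+\|x'-c\|-\|x-x'\|\big)}{\rho(x)\rho(x')} \tag{3}$$

*and with the following property. For any apex $z$, set*

$$\mu=\max\{1,r(c)/R\},\qquad g=\frac{r}{\mu\rho}. \tag{4}$$

*Then $0\le g\le1$, and $g=\langle w,\kappa(\cdot)\rangle$ for a vector $w$ with $\|w\|^2\le6$.*

*Proof.* Translate $\beta$ so that $\beta(c)=0$, and define

$$\kappa(x)=\frac{1}{\rho(x)}\Big(\|x-c\|,\ R,\ \sqrt R\,\beta(x)\Big),\qquad w=\frac1\mu\Big(1,\ \frac{r(c)}R,\ -\frac{2\beta(z)}{\sqrt R}\Big).$$

Then $\|\kappa(x)\|^2\le3/4$, and (3) follows by polarization. The identity

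$$r(x)=\|x-c\|+r(c)-2\langle\beta(x),\beta(z)\rangle$$

gives $g=\langle w,\kappa\rangle$. With $t=r(c)/R$ one has $\|w\|^2=(1+t^2+4t)/\max\{1,t\}^2\le6$. Finally, $r(x)\le\|x-c\|+r(c)\le\mu\rho(x)$. □

The algorithms know $\rho$ and $\kappa$, whereas $\mu$, $g$ and $w$ appear only in the analysis. Hilbert space vectors are stored as finite combinations of feature vectors. Their inner products are approximated by means of (3).

## 3 Computing a classifier with polynomially many mistakes

In the mistake-bound model [11], points are presented one at a time. The procedure predicts the label of each point and is then told the true label. The sequence may be infinite and may be chosen by an adversary.

**Theorem 3.1.** *There is a deterministic procedure which, on any sequence of points of $X$ labelled by a conic rule, makes at most $M=\mathrm{poly}(n,L)$ mistakes and uses $\mathrm{poly}(n,L)$ bit operations per point. Its state changes only after a mistake.*

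For the separation of finite sets this has the following consequence.

**Corollary 3.2.** *Given disjoint sets $\mathcal A,\mathcal B\subseteq X$ of cardinalities $p$ and $q$, a deterministic algorithm does one of the following in time $(p+q)\,\mathrm{poly}(n,L)$.*

*(a) It returns a classifier equal to $1$ on $\mathcal A$ and to $-1$ on $\mathcal B$. The classifier is determined by a sequence of at most $M$ labelled data points and can be evaluated on $X$ in time $\mathrm{poly}(n,L)$.*

*(b) It reports, correctly, that no conic rule takes these values. In particular, there is no strict separator.*

*Proof.* Present the data cyclically until a whole pass produces no mistake. Report (b) if the mistake bound or the time bound of Theorem 3.1 is exceeded. There are at most $M+1$ passes, and the final state is determined by the sequence of mistakes. □

The proof of Theorem 3.1 uses two classical tools.

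- *Prediction of polynomial signs* (Maass and Turán [14], applied to the integer vectors $\chi(x)$). There is a deterministic procedure $\Pi$ that uses $\mathrm{poly}(n,L)$ time per point and makes fewer than $M_0=\mathrm{poly}(n,L)$ mistakes on any sequence in $X$ labelled by the sign of a real polynomial of degree at most $2d$. If $\Pi$ fails or exceeds its time bound on some other sequence, we let it answer $1$ until it is restarted.

- *The shallow-cut ellipsoid method* [9, Section 3.3]. Let a closed convex set $C\subseteq\mathbb R^m$ lie within distance $2^k$ of the origin and contain a ball of radius $2^{-k}$. The method maintains an ellipsoid $\{e+E^{1/2}u:\|u\|\le1\}\supseteq C$, where $e$ and the positive definite matrix $E$ are rational, of size $\mathrm{poly}(m,k)$. It performs a polynomial-time update when given a nonzero rational vector $v$ such that
$$v^T(a-e)\le\frac{(v^TEv)^{1/2}}{m+1}\qquad\text{for all }a\in C. \tag{5}$$
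At most $\mathrm{poly}(m,k)$ updates can occur.

### 3.1 The local procedure

Set $J=L+1+\lceil\log_2n\rceil$, so that $X$ has diameter at most $2^J$, and let $\mathcal R=\{1,2,4,\dots,2^J\}$. We first treat the case in which a suitable centre and scale are given.

**Lemma 3.3.** *Given $c\in X$, its label $\sigma(c)$, and $R\in\mathcal R$, there is a deterministic procedure $\Pi(c,R)$ that makes at most $M_1=\mathrm{poly}(n,L)$ mistakes on any sequence labelled by the conic rule $\sigma$ and contained in*

$$\{c\}\cup\{x\in X:\ g(x)\ge1/8\}.$$

*On every sequence in $X$ labelled by $\sigma$, its time per point is polynomial in $n$, $L$ and the number of earlier mistakes.*

*Proof.* We begin by finding a representation of $\sigma$ with bounded coefficients. By (2), for some $\delta_0\in(0,1]$ the system

$$\sigma(x)\big(a^T\varphi(x)-r(x)/\mu\big)\ge\delta_0\qquad\text{for all }x\in X$$

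has a solution $a\in\mathbb R^m$. Its matrix is integral, with entries bounded by $2^{dL}$. Its constant terms are bounded by $2^{J+2}$, since $r/\mu\le\rho\le2^{J+1}$. Cramer's rule, applied to the equations of a minimal face, gives a solution $a_*$ with $\|a_*\|\le m\cdot m!\,2^{dLm+J+2}$. Put

$$\psi=\varphi/\rho,\qquad f=a_*^T\psi-g,\qquad Q_*=(a_*^T\varphi)^2-r^2/\mu^2 .$$

Then $\sigma f>0$ on $X$, and $Q_*$ is a polynomial of degree at most $2d$. Since $Q_*=\rho^2f\,(f+2g)$,

$$g(x)\ge1/8\ \text{ and }\ |f(x)|<1/8\quad\Longrightarrow\quad\sigma(x)=\operatorname{sign}Q_*(x). \tag{6}$$

Let $C$ be the closed ball with centre $a_*$ and radius $1/(m2^{dL})$. One has $\sigma a_*^T\psi\ge-g\ge-1$ and $\|\psi\|\le m2^{dL}$. Hence

$$\sigma(x)\,a^T\psi(x)\ge-2\qquad\text{for all }a\in C,\ x\in X. \tag{7}$$

The procedure runs the ellipsoid method for the unknown set $C$. A *phase* is a period during which the ellipsoid does not change. Each phase starts with a fresh copy of $\Pi$ and with a Hilbert space vector $W=0$. Write $\Delta(x)=(\psi(x)^TE\psi(x))^{1/2}$. A point $x$ is handled by the first of the following steps that applies.

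- *Step 0. The centre.* If $x=c$, predict $\sigma(c)$.

- *Step 1. Ellipsoid test.* If $\Delta(x)>4m$ or $|e^T\psi(x)|>4m+1$, predict $\operatorname{sign}(e^T\psi(x))$. After a mistake, update the ellipsoid with $v=-\sigma(x)\varphi(x)$.

- *Step 2. Choice of linearization.* Set
$$\Theta(x)=\frac1{7m}\big(e^T\psi(x),\ E^{1/2}\psi(x),\ \kappa(x)\big)$$
and compute an integer $H$ within $1$ of $\langle W,\Theta(x)\rangle$.
  - (a) If $|H|\ge2$, predict $\operatorname{sign}H$.
  - (b) Otherwise use the prediction of $\Pi$.

  After a mistake of either type, add $\sigma(x)\Theta(x)$ to $W$. After a mistake of type (b), also pass the example to $\Pi$. Restart $\Pi$ whenever it has received $M_0$ examples.

Consider Step 1. If $\Delta(x)\le4m$, then $|(a_*-e)^T\psi(x)|\le4m$. So $a_*^T\psi(x)$ has the predicted sign and absolute value greater than $1\ge g(x)$, and the prediction is correct. A mistake therefore implies $\Delta(x)>4m$ and $\sigma(x)e^T\psi(x)\le0$. By (7),

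$$v^T(a-e)\le2\rho(x)<\frac{(v^TEv)^{1/2}}{2m}\qquad\text{for all }a\in C.$$

Thus (5) holds, and there are only polynomially many phases.

Now fix a phase. We adapt Novikoff's analysis of the perceptron [18]. At Step 2 one has

$$\|\Theta(x)\|^2\le\frac{(4m+1)^2+16m^2+1}{49m^2}\le1.$$

Write $a_*=e+E^{1/2}u_*$ with $\|u_*\|\le1$, and put $\omega=(1,u_*,-w)/3$. Then $\|\omega\|\le1$ and

$$\sigma(x)\langle\omega,\Theta(x)\rangle=\frac{|f(x)|}{21m}\ge0. \tag{8}$$

Let $k_a$ and $k_b$ count the mistakes of the two types so far in the phase. At a mistake of type (a) one has $\sigma(x)\langle W,\Theta(x)\rangle\le-1$, so $\|W\|^2$ decreases by at least $1$. At a mistake of type (b) one has $|\langle W,\Theta(x)\rangle|\le2$, so $\|W\|^2$ increases by at most $5$. Hence

$$k_a\le5k_b,\qquad\|W\|^2\le5k_b.$$

A completed run of $\Pi$ consists of $M_0$ mistakes, so its examples cannot all be labelled by $\operatorname{sign}Q_*$. By (6), at least one of them has $|f|\ge1/8$. With $\theta=1/(168m)$, relation (8) yields

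$$\theta\lfloor k_b/M_0\rfloor\le\langle\omega,W\rangle\le\sqrt{5k_b}.$$

Therefore $k_b\le20M_0^2/\theta^2$, which proves the mistake bound.

The tests of Step 1 become rational comparisons after squaring. The integer $H$ is computed from (3), $e$, $E$ and the stored mistakes. The analysis of Step 1 did not use the hypothesis $g\ge1/8$, so the time bound holds on every sequence labelled by $\sigma$. □

### 3.2 Tracking the apex

A local procedure with the right scale is reliable until a point arrives that is much closer to the apex than its centre. On a grid this can happen only a few times. To exploit this without knowing the apex, we use the weighted majority method [12] with a growing pool of voters.

*Proof of Theorem 3.1.* Maintain a pool of local procedures with positive weights, initially empty. Predict by weighted majority, resolving ties in favour of $1$. After a correct prediction, change nothing. After a mistake at $x$, proceed as follows.

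- Pass the example to each member that erred, and halve its weight.
- Add the procedures $\Pi(x,R)$, $R\in\mathcal R$, with equal weights whose sum is one eighth of the current total weight. If the pool was empty, let this sum be $1$.

At each mistake after the first, the total weight is multiplied by at most $(3/4)(9/8)=27/32$. Each new member starts with at least a fraction $1/(9J+9)$ of the total weight.

Let $c$ be a point at which a mistake occurs. Choose the least $R\in\mathcal R$ with $R\ge r(c)$, or $R=2^J$ if there is none. We claim that the function (4) satisfies

$$g(x)\ge1/8\qquad\text{whenever }x\in X\setminus\{c\}\text{ and }r(x)\ge r(c)/2. \tag{9}$$

If $R<r(c)$, then $\rho=2R$ on $X$, so $g(x)=r(x)/(2r(c))\ge1/4$. Otherwise $\mu=1$, and

$$1\le\|x-c\|\le3r(x),\qquad R\le\max\{1,2r(c)\}\le4r(x).$$

Thus $\rho(x)\le8r(x)$, which proves (9).

Suppose that the next $k$ mistakes all occur at points with $r(x)\ge r(c)/2$. By (9) and Lemma 3.3, the weight of the new member $\Pi(c,R)$ is halved at most $M_1$ times during this period. Hence

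$$\frac{2^{-M_1}}{9J+9}\le\Big(\frac{27}{32}\Big)^k,$$

and so $k<M_2:=\lceil5(M_1+\log_2(9J+9))\rceil$.

Consequently, if there are more than $tM_2$ mistakes, then there are points $c_0,\dots,c_t\in X$ with $r(c_{j+1})<r(c_j)/2$. For $j<t$, the distance $\|c_j-c_{j+1}\|$ belongs to $[1,2^J]$ and lies strictly between $r(c_j)/2$ and $3r(c_j)/2$. It follows that

$$2/3<r(c_j)<2^{J+1}\qquad\text{for }j<t,$$

which forces $t\le J+2$. The number of mistakes is thus at most $M=(J+3)M_2$.

The pool has at most $(J+1)M$ members, and each receives at most $M$ examples. The weights are rational numbers of polynomial size. The time bound now follows from Lemma 3.3. □

## 4 Feature maps with a large average margin

A wrong label can invalidate an ellipsoid cut, so noisy data need a different construction. By a *feature map* we mean a map $\Phi$ from $X$ into the unit ball of a Hilbert space. It is *explicit* if it comes with a finite description from which $\langle\Phi(x),\Phi(x')\rangle$ can be computed to $k$ binary places in time polynomial in $n$, $L$, $k$ and the length of the description.

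The next theorem produces a short list of such maps from unlabelled points. For any conic rule, one of them carries a linear function that never has the wrong sign and is not too small on average. Put

$$\gamma=\frac1{1500\,m^2D}.$$

For revolution cones, $\gamma$ is of order $n^{-4}$. It does not depend on $L$.

**Theorem 4.1.** *From a multiset $S$ of $N\ge1$ points of $X$ one can compute, in time $\mathrm{poly}(n,L,N)$, a list of at most $4N$ explicit feature maps with the following properties.*

*(a) For every conic rule $\sigma$ there are a map $\Phi$ in the list and a vector $\omega$ with $\|\omega\|\le1$ such that $F=\langle\omega,\Phi(\cdot)\rangle$ satisfies*

$$\sigma F\ge0\ \text{ on }X,\qquad\frac1N\sum_{x\in S}|F(x)|\ge\gamma.$$

*(b) Fix $\sigma$, and let $S$ consist of independent draws from a distribution $\nu$ on $X$. If $N\ge N_0$, where $N_0=\mathrm{poly}(n)$, then with probability at least $1/2$ the function $F$ in (a) can be chosen so that also $\mathbb E_\nu|F|\ge\gamma/2$.*

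We use the algorithmic form of Forster's theorem [7] proved by Diakonikolas, Kane and Tzamos [6, Theorem 1.4]. Given nonzero vectors $v_1,\dots,v_N\in\mathbb Z^k$, repetitions allowed, one can compute in polynomial time a nonzero subspace $V$ and an invertible linear map $T:V\to V$ such that

$$\frac1N\sum_{i:\,v_i\in V}\Big(\frac{a^TTv_i}{\|Tv_i\|}\Big)^2\ge\frac{\|a\|^2}{2k}\qquad\text{for all }a\in V. \tag{10}$$

The map $T$ is specified by the rational bilinear form $(v,v')\mapsto(Tv)^T(Tv')$, which is all that our computations require. Decompositions of this kind are also central to [1, 13].

*Proof.* Write $\operatorname{av}$ for the average over $S$. For each $c\in S$, let $R$ be a median of the numbers $\|x-c\|$, $x\in S$, chosen among these numbers. If $R=0$, put the scalar feature map $\mathbf 1_{\{c\}}$ in the list. Otherwise, take $\rho$ and $\kappa$ from Lemma 2.2, and carry out the following construction for each of the two sets

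$$U_0=\{x\in X:\|x-c\|\le R\},\qquad U_0=\{x\in X:\|x-c\|\ge R\}.$$

Each of them contains at least half of $S$.

Apply (10) to the vectors $\varphi(x)$, $x\in S\cap U_0$, obtaining $V$ and $T$. On $U_1=\{x\in U_0:\varphi(x)\in V\}$ define

$$u(x)=\frac{T\varphi(x)}{\|T\varphi(x)\|},\qquad\lambda(x)=\frac{\rho(x)}{\|T\varphi(x)\|}.$$

For every unit vector $a\in V$ one has $\operatorname{av}[\mathbf 1_{U_1}(a^Tu)^2]\ge1/(4m)$. In particular, $U_1$ contains at least $N/(4m)$ points of $S$. Let $\Lambda$ be the $\lceil N/(8m)\rceil$-th largest value of $\lambda$ on $S\cap U_1$, counted with multiplicity, and set

$$U_-=\{x\in U_1:\lambda(x)\le\Lambda\},\qquad U_+=\{x\in U_1:\lambda(x)\ge\Lambda\}.$$

Fewer than $N/(8m)$ points of $S$ belong to $U_1\setminus U_-$. Since $|t|\ge t^2$ on $[-1,1]$,

$$\operatorname{av}\big[\mathbf 1_{U_-}|a^Tu|\big]\ge\frac1{8m}\qquad\text{for every unit vector }a\in V. \tag{11}$$

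The set $U_+$ contains at least $N/(8m)$ points of $S$. Apply (10) to their vectors $\chi(x)$, obtaining $V'$ and $T'$. Put $v(x)=T'\chi(x)/\|T'\chi(x)\|$ if $\chi(x)\in V'$, and $v(x)=0$ otherwise. Then

$$\operatorname{av}\big[\mathbf 1_{U_+}|b^Tv|\big]\ge\frac1{16mD}\qquad\text{for every unit vector }b\in V'. \tag{12}$$

On $U_+$ let $\Psi=2^{-1/2}\big((\Lambda/\lambda)u,\ \kappa\big)$. Add to the list the two maps

$$\Phi_-=\frac{\mathbf 1_{U_-}}{\sqrt2}\Big(u,\ \frac\lambda\Lambda\kappa\Big),\qquad\Phi_+=\frac{\mathbf 1_{U_+}}{\sqrt2}\big(\Psi,\ v\otimes\Psi\big),$$

extended by zero outside $U_-$ and $U_+$. Both have norm at most $1$. They are explicit, by (3) and because $R^2$, $\lambda(x)^2$ and $\Lambda^2$ are rational.

We now prove (a). Represent $\sigma$ as in (2), and let $c$ be a point of $S$ nearest to $z$. If $R=0$, take $F=\sigma(c)\mathbf 1_{\{c\}}$, for which $\operatorname{av}|F|\ge1/2$. Suppose that $R>0$. For $x\in S$ one has $r(x)\ge r(c)$ and $\|x-c\|\le2r(x)$. If $R\le r(c)$, choose the first set $U_0$, on which $\mu\rho=2r(c)$. If $R>r(c)$, choose the second, on which $\mu\rho(x)=2\|x-c\|$. In both cases,

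$$g\ge1/4\qquad\text{on }S\cap U_0. \tag{13}$$

There is a vector $a\in V$ with $P/\mu=a^TT\varphi$ on $U_1$. On this set define

$$f=\frac{P-r}{\mu\rho}=\frac{a^Tu}{\lambda}-g,\qquad\bar f=\frac{P+r}{\mu\rho}=\frac{a^Tu}\lambda+g.$$

*Case 1: $\|a\|\ge16m\Lambda$.* Take

$$F=\mathbf 1_{U_-}\frac{\lambda f}{2\|a\|}=\langle\omega,\Phi_-\rangle,\qquad\omega=\frac{(a,-\Lambda w)}{\sqrt2\,\|a\|}.$$

Then $\|\omega\|\le1$ and $\sigma F\ge0$. On $U_-$ one has $\lambda g/\|a\|\le1/(16m)$. So (11) gives $\operatorname{av}|F|\ge1/(32m)\ge\gamma$.

*Case 2: $\|a\|<16m\Lambda$.* On $U_+$ one has $f=\langle\omega_-,\Psi\rangle$ and $\bar f=\langle\omega_+,\Psi\rangle$, where

$$\omega_\pm=\sqrt2\,(a/\Lambda,\ \pm w),\qquad\|\omega_\pm\|^2\le512m^2+12\le(23m)^2.$$

Choose $b_0\in V'$ such that $Q(x)=b_0^TT'\chi(x)$ whenever $\chi(x)\in V'$. By (2), $b_0\neq0$. Put $b=b_0/\|b_0\|$ and

$$F=\frac{\mathbf 1_{U_+}}{46m}\big(f+(b^Tv)\bar f\,\big)=\langle\omega,\Phi_+\rangle,\qquad\omega=\frac{\sqrt2}{46m}\,(\omega_-,\ b\otimes\omega_+).$$

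Again $\|\omega\|\le1$. The number $b^Tv(x)$ is zero or has the sign of $Q(x)$, which is the sign of $f(x)\bar f(x)$. Thus $(b^Tv)\bar f$ is zero or has the sign of $f$. Since $|b^Tv|\le1$ and $\bar f-f=2g$, at every point of $U_+$ one has

$$46m\,\sigma F=|f|+|b^Tv|\,|\bar f|\ \ge\ |b^Tv|\big(|f|+|\bar f|\big)\ \ge\ 2g\,|b^Tv|.$$

Hence $\sigma F\ge0$ on $X$. By (12) and (13), $\operatorname{av}|F|\ge1/(1472\,m^2D)\ge\gamma$. This proves (a).

For (b), fix $P$ and $z$, and extend $T$ and $T'$ by zero on the orthogonal complements of their domains. Observe that $b^Tv=Q/(\|b_0\|\,\|T'\chi\|)$ wherever $v\ne0$. So, in each of the finitely many cases above, $F(x)$ is a fixed semialgebraic function of $P(x)$, $r(x)$, the scalars $R,\mu,\Lambda,\|a\|,\|b_0\|$, and

$$\|x-c\|^2,\quad\operatorname{dist}(\varphi(x),V)^2,\quad\|T\varphi(x)\|^2,\quad\operatorname{dist}(\chi(x),V')^2,\quad\|T'\chi(x)\|^2.$$

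These last five quantities are quadratic forms in $\chi(x)$, and thus depend linearly on $O(D^2)$ real parameters. By quantifier elimination, the condition $|F(x)|>t$ is a Boolean combination of a bounded number of polynomial inequalities. These have bounded degree in the $O(D^2)$ parameters, in $t$, and in the vector $(P(x),r(x),\chi(x))$.

A family of sets defined in this way by $k$ parameters has VC dimension $O(k)$ [8]. The Vapnik–Chervonenkis theorem [21] therefore applies with $N_0=\mathrm{poly}(D,1/\gamma)$. With probability at least $1/2$, every set $\{|F|>t\}$ of this family has empirical measure within $\gamma/2$ of its $\nu$-measure. Integration over $t\in[0,1]$ gives (b). □

## 5 Computing a classifier from noisy data

Suppose now that examples $(x,\ell)\in X\times\{-1,1\}$ are drawn independently from an unknown distribution. We assume that, for some conic rule $\sigma$,

$$\Pr\big(\ell\ne\sigma(x)\mid x\big)\le\eta\qquad\text{almost surely}. \tag{14}$$

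This is the Massart noise condition [16]. The probability of a wrong label may depend arbitrarily on $x$, subject to the bound $\eta$. The case $\eta=0$ is Valiant's PAC model [20].

**Theorem 5.1.** *Let rational numbers $\eta\ge0$ and $\varepsilon,\delta\in(0,1)$ be given, with $2\eta+\varepsilon\le1$. Under (14), one can compute a classifier $h:X\to\{-1,1\}$ which, with probability at least $1-\delta$, satisfies*

$$\Pr\big(h(x)\ne\ell\big)\le\eta+\varepsilon.$$

*The number of examples is $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$. The time needed to compute $h$, and to evaluate it, is polynomial in these quantities, in $L$, and in the encoding length of $\eta,\varepsilon,\delta$.*

We follow the scheme introduced for halfspaces by Diakonikolas, Gouleakis and Tzamos [5]. A concave gain function is used to find a region that can be classified well. This region is removed and the process is repeated. Set

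$$\alpha=1-2\eta-\varepsilon,\qquad\xi=\varepsilon\gamma/2,\qquad\tau=\xi^2/32,$$

and define the *gain* of a function $h:X\to\mathbb R$ by

$$G(h)=\mathbb E\big[\ell\,h(x)-\alpha|h(x)|\big].$$

**Lemma 5.2.** *Under the hypotheses and resource bounds of Theorem 5.1, one can compute a function $h:X\to\{-1,0,1\}$ such that $G(h)\ge\tau$ with probability at least $1-\delta$.*

*Proof.* Draw $N_0$ points and form the list of Theorem 4.1. For each map $\Phi$ in the list, draw $K=\lceil16/\xi^2\rceil$ fresh examples $(x_t,\ell_t)$. Starting from $W_1=0$, iterate

$$\zeta_t=\ell_t-\alpha\operatorname{sign}H_t(x_t),\qquad W_{t+1}=W_t+\zeta_t\Phi(x_t).$$

Here $H_t(x)$ is an integer within $1$ of $\langle W_t,\Phi(x)\rangle$, computed by a fixed deterministic routine. Since $|\zeta_t|\le2$, one has $|H_t|\le2K$. Record the $2K^2$ candidates

$$h_{t,j}=\operatorname{sign}(H_t)\,\mathbf 1_{\{|H_t|\ge j\}},\qquad1\le t\le K,\quad1\le j\le2K.$$

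Note that $G(H_t)=\sum_jG(h_{t,j})$.

Condition on a first sample for which the conclusion of Theorem 4.1(b) holds, and consider the corresponding $\Phi$, $\omega$ and $F$. From $\sigma F\ge0$ and (14) one gets

$$G(F)\ge(1-2\eta-\alpha)\,\mathbb E|F|\ge\xi.$$

Since $\zeta_tF(x_t)\ge\ell_tF(x_t)-\alpha|F(x_t)|$, it follows that $\mathbb E\langle\omega,W_{K+1}\rangle\ge K\xi$. On the other hand,

$$\|W_{t+1}\|^2\le\|W_t\|^2+2\big(\ell_tH_t(x_t)-\alpha|H_t(x_t)|\big)+8.$$

The example $(x_t,\ell_t)$ is independent of the function $H_t$, so

$$K^2\xi^2\le\mathbb E\|W_{K+1}\|^2\le2\sum_{t=1}^K\mathbb E\,G(H_t)+8K.$$

By the choice of $K$, the last sum is at least $K^2\xi^2/4$. The largest gain among the $2K^2$ candidates therefore has expectation at least $\xi^2/8=4\tau$. As it never exceeds $1$, it is at least $2\tau$ with probability at least $2\tau$.

Removing the conditioning, one such experiment produces a candidate of gain at least $2\tau$ with probability at least $\tau$. Repeat it independently $\lceil\tau^{-1}\ln(2/\delta)\rceil$ times. Then estimate the gains of all candidates within $\tau/2$ on a fresh sample. By Hoeffding's inequality and a union bound, polynomially many examples make the probability of a bad estimate at most $\delta/2$. Return a candidate with the largest estimate. □

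*Proof of Theorem 5.1.* Start with $Y_0=X$. Stage $k$ consists of two steps.

- *Step 1. Stopping test.* Estimate $\Pr(x\in Y_k)$ within $\varepsilon/8$. If the estimate is at most $3\varepsilon/8$, stop.
- *Step 2. Removal of a region.* Apply Lemma 5.2 to the distribution conditioned on $x\in Y_k$, obtaining $h_k$. Set $Y_{k+1}=\{x\in Y_k:h_k(x)=0\}$.

Let $h(x)$ be the first nonzero value among $h_0(x),h_1(x),\dots$, and let $h(x)=1$ if there is none.

Assume for the moment that all estimates and all calls to the lemma succeed. At Step 2 one has $\Pr(x\in Y_k)\ge\varepsilon/4$, so conditional examples can be obtained efficiently by rejection. They still satisfy (14). The identity

$$\ell h_k-\alpha|h_k|=(2\eta+\varepsilon)\mathbf 1_{\{h_k\ne0\}}-2\cdot\mathbf 1_{\{h_k=-\ell\}}$$

and the lower bound $\tau$ on the conditional gain give

$$\Pr(h_k\ne0\mid Y_k)\ge\tau,\qquad\Pr(h_k=-\ell\mid Y_k)\le(\eta+\varepsilon/2)\Pr(h_k\ne0\mid Y_k).$$

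By the first inequality, Step 2 is performed at most $\lceil\tau^{-1}\ln(4/\varepsilon)\rceil+1$ times. By the second, the disjoint regions $Y_k\setminus Y_{k+1}$ contribute at most $\eta+\varepsilon/2$ to the error. The region left at the end has probability at most $\varepsilon/2$. The error of $h$ is thus at most $\eta+\varepsilon$.

It remains to cap the number of stages at the above bound, and the number of rejected examples at a sufficiently large polynomial. Dividing $\delta$ among the polynomially many estimates, calls and caps completes the proof. □

**Remark 5.3.** If every label is flipped with probability exactly $\eta$, then $\Pr(h\ne\ell)=\eta+(1-2\eta)\Pr(h\ne\sigma)$. In this case Theorem 5.1 recovers the conic rule outside a set of probability at most $\varepsilon/(1-2\eta)$.

**Remark 5.4.** Our proofs use the rotational symmetry of the cone through Lemma 2.2 and the location of the apex by Euclidean distances. They do not cover the cones $\|B(x-z)\|\le y^T(x-z)$ with an unknown matrix $B$. When $B$ has rank one, these are intersections of two halfspaces, whose learnability in polynomial time is left open in [1, 13].
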